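# Almost Optimal Linear Convergence for Monotone Problems with Unknown Smooth Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Sra proved that a convex function with $k$ unknown smooth regions and quadratic growth can be minimized in $O(k^2\kappa\log(1/\epsilon))$ oracle calls, where $\kappa$ is the condition number. Lin and Zhang lowered the factor $k^2\kappa$ to $k\sqrt\kappa$. Both results need objective values. We extend global, dimension-free linear convergence to monotone variational inequalities, which have no objective. If the operator is Lipschitz on each of $k$ unknown regions covering the space and an error bound holds, then $(k+\kappa)^{1+o(1)}\log(1/\epsilon)$ operator evaluations suffice. This is optimal among deterministic methods up to the $o(1)$. The problem may also contain a convex piecewise smooth term, so the known minimization rates are special cases. The main new tool shows that monotonicity forces the jumps of the operator to align with one $k$-dimensional subspace.

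## 1 Introduction

Many non-smooth problems are smooth on each of a few regions. Zhang and Sra [1] showed that an algorithm can profit from this piecewise smooth (PWS) structure without being told the regions. Under quadratic growth (QG), the bundle-level method converges linearly, at a rate independent of the dimension.

The same structure occurs in saddle-point problems and games. For example, the saddle function $|u|+uv-|v|$ has the monotone operator $(\operatorname{sign}u+v,\ \operatorname{sign}v-u)$. This operator is Lipschitz on each quadrant and jumps across the axes. No objective measures progress here, which leads to the following question.

> *Do monotone problems with unknown smooth regions admit dimension-free linear convergence, and must the number of regions multiply the cost?*

We study the inclusion
$$0\in\mathcal T(x):=A(x)+\partial f(x).\tag{1.1}$$
Here $A$ is monotone and piecewise Lipschitz. The function $f$ is convex and PWS on a closed convex set $X$, and equals $+\infty$ outside $X$. The case $A=0$ is the problem of [1]. The case $f=0$ on $X$ is a variational inequality.

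### 1.1 Overview of Existing Approaches

The analyses in [1, 2, 4] rest on *matching pairs*. A cut taken at a suboptimal point has positive depth, so a later iterate in the same region is either good or far away. A cut from an operator passes through the query point. Two iterates in one region can then be arbitrarily close, and the argument gives nothing.

General methods for monotone problems do not fill this gap. Mirror-prox type methods [5] have only sublinear guarantees for discontinuous operators. Classical cutting-plane methods [6, 7] converge linearly, but their rates depend on the dimension.

### 1.2 Main Contributions

**i) Linear Convergence Without an Objective.** We solve (1.1) under an error bound. The table lists the factor multiplying the logarithm of the accuracy.

| Result | Problem | Factor |
|---|---|---|
| Zhang and Sra [1] | PWS minimization | $k^2\kappa$ |
| Lin and Zhang [2, 4] | PWS minimization | $k\sqrt\kappa$ |
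| Theorem 2.1, $A=0$ | PWS minimization | $k\sqrt\kappa$ |
| Theorem 2.1, $f=0$ | monotone operators | $(k+\kappa)^{1+o(1)}$ |
| Proposition 5.1 (lower bound) | monotone operators | $k/\log k+\kappa$ |

**ii) Alignment of Jumps.** The jumps of a monotone operator with $k$ regions lie, on average, close to a single $k$-dimensional subspace, even when they occur far apart. Hence the regions need not be learned again as the iterates move.

**iii) Almost Optimality.** Up to a subpolynomial factor, the costs of non-smoothness and ill-conditioning add. No deterministic method avoids either term.

**Organization of the Paper.** Section 2 gives the method and its guarantee. Section 3 proves the alignment theorem, and Section 4 contains the convergence analysis. Section 5 gives lower bounds. Three auxiliary lemmas are in the appendix.

### 1.3 Related Literature

**Bundle Type Algorithms.** The matching-pair idea of [1] was accelerated in [2], extended to function constraints in [3], and applied to proximal bundle methods in [4]. All of these use function values. Our treatment of $f$ adapts the inner loop of [2], and the rate for $A=0$ is theirs.

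**Cutting-Plane Methods.** Our basic step regularizes the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [6]. Lemma A.1 adapts the volume argument behind that method; see also [8]. The stopping test is an accuracy certificate in the sense of [7]. Rodomanov and Nesterov [9] combine subgradient and ellipsoid steps. Gladin [10] gives a cutting-plane method that needs no function values and whose cost depends on the number of directions it discovers. These works do not bound the cost by the number of regions.

**Averages of Monotone Pairs.** Identity (3.1) underlies the transportation formula for enlargements of monotone operators [11]. Returning from an average to the graph by a resolvent step is also standard in that theory. Our sampling follows the idea of Maurey's empirical method [12].

### 1.4 Notation and Assumptions

We write $B(x;r)$ for the closed Euclidean ball, $\|g\|_S=\langle g,Sg\rangle^{1/2}$, and $l_f(x;y)=f(y)+\langle f'(y),x-y\rangle$. Constants in $O(\cdot)$ are absolute. We count oracle calls and assume that explicit convex subproblems are solved exactly.

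The function $f$ is closed, so $\partial f$ is maximal monotone. We use two classical facts about maximal monotone operators on $\mathbb R^n$ [13, Chapter 12].

- *Minty's theorem:* adding a positive multiple of the identity gives a surjective operator.
- *Rockafellar's sum theorem:* a sum of two is maximal monotone if the domain of one meets the interior of the domain of the other.

## 2 The Ellipsoidal Level Method

### 2.1 The Problem Setup

**Definition 2.1 (Piecewise Lipschitz Operator).** An operator $A$ is *$(k,L)$-piecewise Lipschitz* if there are nonempty closed sets $X_1,\dots,X_k$ covering $\mathbb R^n$ and $L$-Lipschitz maps $F_i:X_i\to\mathbb R^n$ such that
$$A(x)=\operatorname{conv}\{F_i(x):x\in X_i\}.$$

We assume that $A$ is monotone and $(k,L)$-piecewise Lipschitz. Its oracle is an arbitrary selection $F(x)\in A(x)$ and returns no region label. This covers every monotone map that is $L$-Lipschitz on each of $k$ arbitrary sets covering $\mathbb R^n$: extend each piece to the closure of its set.

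Such an $A$ is maximal monotone. Indeed, if $v\notin A(x)$, choose $u$ with $\langle v,u\rangle>\max_{g\in A(x)}\langle g,u\rangle$. For small $t>0$, every region containing $x+tu$ contains $x$, and $\langle F(x+tu)-v,tu\rangle<0$. By the sum theorem, $\mathcal T$ is maximal monotone too.

We assume that $f$ is $(k_f,L_f)$-PWS in the sense of [1]. That is, $X$ is covered by $k_f$ unknown sets, and the oracle returns $f(y)$ and $f'(y)\in\partial f(y)$ with
$$f(x)-l_f(x;y)\le\tfrac{L_f}2\|x-y\|^2\quad\text{whenever $x,y$ lie in a common set.}\tag{2.1}$$

Let $X^*=\mathcal T^{-1}(0)$ be nonempty. Fix $x^0\in X$ and $R_0\ge2\operatorname{dist}(x^0,X^*)$, and put $\Omega=X\cap B(x^0;2R_0)$. Let $M>0$ bound both $\|F\|$ and the Lipschitz constant of $f$ on $\Omega$.

**Definition 2.2 (Error Bound).** Problem (1.1) has an *error bound with modulus* $\mu>0$ if
$$\|v\|\ge\mu\operatorname{dist}(x,X^*)\qquad\text{for all }x\in\Omega,\ v\in\mathcal T(x).$$

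Strong monotonicity implies this condition. For $A=0$, QG with modulus $2\mu$ implies it, because $f(x)-f^*\le\|v\|\operatorname{dist}(x,X^*)$. We enlarge $L$ if necessary so that $\kappa:=L/\mu\ge1$.

### 2.2 The Algorithm and the Key Idea

We work with points $z=(x,\tau)\in\mathbb R^{n+1}$ and write
$$|z|=\max\{\|x\|,|\tau|\},\qquad \hat x=(x,f(x)/M),\qquad h(z)=f(x)-M\tau.$$
Fix $\theta=2^{-12}$ and a parameter $N\ge2$. Stage $j$ has a center $c_j\in X$ and the scales
$$R_j=2^{-j}R_0,\qquad\sigma_j=R_j/\sqrt N,\qquad\delta_j=\theta\mu R_j^2,\qquad e_j=N\mu R_j^2 .$$
Its domain shrinks as $f$ is queried:
$$Z=\{z: x\in X,\ |z-\hat c_j|\le R_j,\ l_f(x;y)\le M\tau\text{ for every }y\text{ at which $f$ has been queried}\}.$$

In stage $j$, the operator is queried at points $z_t=(x_t,\tau_t)$ with $h(z_t)\le\delta_j$. Each query creates a *cut* with normal $g_t=(F(x_t),M)$. A cut is *current* during its own stage and *old* afterwards. Its *slack* is
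$$s_t(z)=\begin{cases}\langle g_t,z_t-z\rangle&\text{if the cut is current,}\\ \langle g_t,z_t-z\rangle+e_i&\text{if it is old and was created in stage }i.\end{cases}$$

A pair $(z,S)$ with $S\succ0$ is *admissible* if $z\in Z$ and $\sigma_j\|g_t\|_S\le s_t(z)$ for every cut. It describes an ellipsoid that is centered in $Z$ and satisfies all cuts. A *projection* minimizes
$$\Phi(z,S)=\frac{\|z-\hat c_j\|^2}{\sigma_j^2}+\phi(S),\qquad\phi(S)=\operatorname{tr}(S-I)-\log\det S\ge0,\tag{2.2}$$
over admissible pairs. This is a convex program in $(z,S^{1/2})$. We call its minimum the *value* of the projection.

Before each projection we run a *stopping test*. It succeeds if some probability vector $\lambda$ on the current cuts satisfies
$$\sum_t\lambda_ts_t(z)\le8\delta_j\quad\text{for all $z\in Z$ whose old slacks are nonnegative.}\tag{2.3}$$
It fails when there is no current cut.

> **Algorithm 1: The Ellipsoidal Level Method**
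>
> **Input:** $x^0,R_0,\mu,M,N$, an integer $m\ge k_f$, and the number of stages $J$.
>
> Set $c_0=x^0$. For $j=0,\dots,J-1$:
> 1. Query $f$ at $c_j$.
> 2. Repeatedly obtain $z_t$ from Algorithm 2, query $F(x_t)$, and add the cut.
> 3. As soon as the stopping test succeeds, end the stage and set $c_{j+1}=\sum_t\lambda_tx_t$.
>
> **Output:** $c_J$.

> **Algorithm 2: One Block of Projections**
>
> For rounds $i=1,2,\dots$, set $\alpha=2/(i+1)$ and repeat $m+1$ times:
> 1. Run the stopping test. If it fails, compute a projection $(z,S)$.
> 2. Form the candidate $y=(1-\alpha)\bar y_{i-1}+\alpha z$, which is $z$ in round 1. Query $f$ at its $x$-part.
> 3. If $h(y)\le\delta_j$, return $y$.
>
> At the end of round $i$, let $\bar y_i$ be its candidate with the smallest $h$.

When $f=0$ on $X$, each block consists of one projection.

Every cut raises the value by a constant, so it suffices to exhibit an admissible pair with small $\Phi$. Such a pair pays only for the directions in which its ellipsoid must be thin. Consecutive queries are close, so their normals differ mainly by jumps of $A$. Section 3 shows that either these jumps nearly share $k$ directions, or an average of the queries has large slack. In both cases few thin directions are needed. Keeping the old cuts lets each stage reuse the localization already achieved.

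### 2.3 The Convergence Guarantee

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Assume the setup of Section 2.1, including the error bound. Let $0<\epsilon\le R_0/2$ and set*
$$N_*=(k+\kappa)\,2^{C\sqrt{\log_2(k+\kappa)}},\qquad\mathcal L=\log\frac{R_0+M/\mu}{\epsilon}.$$
*Run Algorithm 1 with $N\ge N_*$ and $J=\lceil\log_2(R_0/\epsilon)\rceil$.*

*a) The output satisfies $\operatorname{dist}(c_J,X^*)\le\epsilon$. If $A=0$, it also satisfies $f(c_J)-f^*\le\mu\epsilon^2$.*

*b) The number of calls to $F$ is $O(N\mathcal L)$. For $N=N_*$ this is $(k+\kappa)^{1+o(1)}\mathcal L$.*

*c) The number of calls to $f$ is $O\big(m(N+\sqrt{NL_f/\mu}\,)\mathcal L\big)$.*

The proof is in Section 4. Four remarks follow.

First, for $A=0$ we may take $k=\kappa=1$, so $N_*$ is a constant. With $m=k_f$, part c) becomes $O(k_f(1+\sqrt{L_f/\mu})\mathcal L)$. The theorem therefore contains the worst-case rates of [1, 2] for a known growth modulus.

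Second, $k$ and $L$ need not be known. Lemmas 4.1–4.3 hold for every $N\ge2$. One can try $N=2,4,8,\dots$ and abandon a run when its observed rise $\Delta$ exceeds the bound in Proposition 4.1. The costs form a geometric series.

Third, a maximum of $k$ smooth convex functions can be placed in $A$. It is then minimized without function values and with arbitrary subgradients at the kinks.

Fourth, the result has limitations. The operator must be monotone and piecewise Lipschitz on all of $\mathbb R^n$, although it is queried only in $X$. The method stores all cuts, solves log-determinant subproblems, and has large constants. Unlike the adaptive methods of [1, 2], it takes $\mu$ and $M$ as inputs.

## 3 The Alignment of Jumps

### 3.1 The Statement and the Key Idea

For $P=(x,g)\in\mathbb R^{2n}$, let $q(P)=\langle x,g\rangle$, so that $|q(P)|\le\|P\|^2/2$. Monotonicity says that $q(P-P')\ge0$ on the graph of $A$. For a finitely supported distribution $\pi$ on the graph with mean $\bar P$, define
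$$\operatorname{cov}(\pi)=\mathbb E_\pi\, q(P-\bar P)=\tfrac12\mathbb E_{\pi\otimes\pi}\,q(P-P')\ge0 .$$
Since $q$ is a quadratic form,
$$\mathbb E_\pi\, q(Q-P)=q(Q-\bar P)+\operatorname{cov}(\pi)\qquad\text{for all }Q\in\mathbb R^{2n}.\tag{3.1}$$

**Theorem 3.1 (Alignment).** *Let $A$ be monotone and $(k,L)$-piecewise Lipschitz with $L>0$, and let $N\ge\max\{k,2\}$. Consider finitely many pairs of graph points $(x_b,g_b)$, $(x_b',g_b')$ with $\|x_b-x_b'\|\le2r$. Suppose all $x_b,x_b'$ lie in one ball of radius $\sqrt N\,r$. Let $\lambda$ be a probability vector, and let $\nu$ give mass $\lambda_b/2$ to each member of pair $b$. Then some subspace $V$ with $\dim V\le k$ satisfies*
$$\sum_b\lambda_b\operatorname{dist}(g_b-g_b',V)\le\omega_N\big(Lr+\sqrt{L\operatorname{cov}(\nu)}\big),$$
*where $\omega_N=2^{O(\sqrt{\log N})}$ is at least $1$ and depends only on $N$.*

We measure the jumps by their correlation with a Gaussian vector. We then move graph points toward their mean by averaging a few at a time. After each averaging step we return to the graph and round to one of $k$ representatives. The error of a step can take only a few values, so it barely correlates with the Gaussian vector, whatever the dimension.

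### 3.2 The Detailed Proof

Divide $A$ by $L$ and translate its graph, so that $L=1$ and $\nu$ has mean zero. Put $\chi_0=\operatorname{cov}(\nu)$. For $P=(x,g)$ and $c\in\mathbb R^n$, define
$$\psi(P)=\mathbb E_{P'\sim\nu}\,q(P-P')=q(P)+\chi_0,\qquad\psi_c(P)=\psi(P)+\|x-c\|^2 .$$
The function $\psi$ is nonnegative on the graph and is affine in $g$ for fixed $x$.

**Step 1: Representatives.** Fix a minimizer $Y_i(c)$ of $\psi_c$ over the graph of $F_i$. It exists by closedness and coercivity. If $P$ is on this graph, the $x$-parts of $P$ and $Y_i(c)$ both lie within $\psi_c(P)^{1/2}$ of $c$. Since $F_i$ is 1-Lipschitz,
$$\psi_c(Y_i(c))\le\psi_c(P),\qquad\|Y_i(c)-P\|^2\le8\psi_c(P).\tag{3.2}$$
Let $V$ be the span of the $g$-parts of $Y_1(0),\dots,Y_k(0)$. Let $\xi$ be a standard Gaussian vector in $V^\perp$.

**Step 2: A random construction.** Set $\ell_*=\lceil\sqrt{\log_2N}\rceil$ and $d=2^{\ell_*}$, so that $d^{\ell_*}\ge N$. A *sample* consists of a seed independent of $\xi$, an anchor $c$ determined by the seed, and a random graph point $P$.

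At level 0, the seed is an index $b\sim\lambda$ and the anchor is $(x_b+x_b')/2$. The point $P$ is the member of pair $b$ with the larger $\langle g,\xi\rangle$, with ties broken by a fixed rule.

To build level $\ell+1$, take $d$ samples of level $\ell$ that share $\xi$ and otherwise use independent randomness. Denote their anchors by $c_a$ and their points by $P_a=(x_a,g_a)$. The new seed is the list of their seeds. Put
$$c=\frac1{2d}\sum_ac_a,\qquad\bar Q=\frac1{2d}\sum_aP_a .$$
By Minty's theorem, there is a graph point $Q=\bar Q+(u,-u)$. By a fixed rule, write it as a convex combination $Q=\sum_i\beta_iQ_i$, where $Q_i$ lies on the graph of $F_i$ and has the same $x$-part as $Q$. The new point equals $Y_i(c)$ with probability $\beta_i$.

At every level, the seed determines a set of at most $N$ possible values of $P$. Hence the error
$$U=\sum_i\beta_iY_i(c)-\bar Q$$
lies in a set of at most $N^d$ vectors determined by the new seed.

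Let $\pi_\ell$ be the law of the level-$\ell$ point given $\xi$, and let $\bar P_\ell$ be its mean. Then
$$\pi_0\le2\nu,\qquad\bar P_{\ell+1}=\tfrac12\bar P_\ell+\mathbb E[U\mid\xi].\tag{3.3}$$

**Step 3: Second moments.** Let $\rho_\ell=8^\ell(r+2\sqrt{\chi_0})$. We prove by induction that a level-$\ell$ sample satisfies
$$\mathbb E\,\psi_c(P)\le\rho_\ell^2,\qquad\mathbb E\|\bar P_\ell-2^{-\ell}\bar P_0\|^2\le\rho_\ell^2 .\tag{3.4}$$
At level 0, the first expectation is at most $4\chi_0+r^2$ and the second is zero.

Assume (3.4) at level $\ell$. The distribution $\nu'=(1-2^{-\ell})\nu+2^{-\ell}\pi_0$ has mean $2^{-\ell}\bar P_0$ and satisfies $\nu'\le2\nu$. Applying (3.1) twice and then monotonicity gives
$$\operatorname{cov}(\pi_\ell)+\operatorname{cov}(\nu')+q(\bar P_\ell-2^{-\ell}\bar P_0)=\mathbb E_{\pi_\ell\otimes\nu'}\,q(P-P')\le2\,\mathbb E_{\pi_\ell}\psi .$$
Thus $\mathbb E\operatorname{cov}(\pi_\ell)\le\frac52\rho_\ell^2$. By conditional independence, $\mathbb E\,q(P_a-P_{a'})\le5\rho_\ell^2$.

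Let $\pi$ be the equal mixture of $\nu$ and the uniform distribution on $P_1,\dots,P_d$. Its mean is $\bar Q$, and
$$\chi:=\operatorname{cov}(\pi)=\frac{\chi_0}4+\frac1{4d}\sum_a\psi(P_a)+\frac1{8d^2}\sum_{a,a'}q(P_a-P_{a'}).$$
It follows that $\mathbb E\chi\le\frac98\rho_\ell^2$. By monotonicity and (3.1),
$$0\le\tfrac12\psi(Q)\le\mathbb E_\pi\,q(Q-P)=\chi-\|u\|^2 .$$
The $x$-part of $Q$ equals $c+u+\frac1{2d}\sum_a(x_a-c_a)$. Therefore
$$\sum_i\beta_i\psi_c(Q_i)=\psi_c(Q)\le\psi(Q)+2\|u\|^2+\frac1{2d}\sum_a\|x_a-c_a\|^2\le2\chi+\frac1{2d}\sum_a\psi_{c_a}(P_a).$$
The right side has expectation at most $3\rho_\ell^2$. With (3.2), this proves the first part of (3.4) at level $\ell+1$.

Next, $U=\sum_i\beta_i(Y_i(c)-Q_i)+(u,-u)$ and $\|u\|^2\le\chi$. Using (3.2) again,
$$(\mathbb E\|U\|^2)^{1/2}\le\sqrt{24}\,\rho_\ell+\tfrac32\rho_\ell\le7\rho_\ell .\tag{3.5}$$
Together with (3.3), this proves the second part.

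**Step 4: Correlation with $\xi$.** Let $w_\ell=\mathbb E\langle g,\xi\rangle$, where $g$ is the $g$-part of a level-$\ell$ point. The choice at level 0 gives
$$w_0=\frac1{\sqrt{2\pi}}\sum_b\lambda_b\operatorname{dist}(g_b-g_b',V).$$
By (3.3), (3.5) and Lemma A.3,
$$w_\ell\le2w_{\ell+1}+28\sqrt{d\log(2N)}\,\rho_\ell .\tag{3.6}$$

At level $\ell_*$, the anchor is $2^{-\ell_*}$ times the average of $d^{\ell_*}\ge N$ independent midpoints. These have mean zero and second moment at most $Nr^2$, so $\mathbb E\|c\|^2\le r^2$. The point $P$ lies on the graph of some $F_i$. Applying (3.2) with anchor $0$ yields
$$\mathbb E\operatorname{dist}^2(g,V)\le8\,\mathbb E\psi_0(P)\le16\big(\mathbb E\psi_c(P)+\mathbb E\|c\|^2\big)\le32\rho_{\ell_*}^2 .$$
Lemma A.3, applied to the projection of $g$ onto $V^\perp$, gives $w_{\ell_*}\le12\sqrt{\log(2N)}\,\rho_{\ell_*}$. Unrolling (3.6) gives
$$w_0\le14\cdot16^{\ell_*}\sqrt{d\log(2N)}\,\rho_0.$$
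The theorem follows with $\omega_N=71\cdot16^{\ell_*}\sqrt{d\log(2N)}$. ∎

## 4 The Detailed Convergence Analysis

### 4.1 Correctness and Progress

Since $\|c_{j+1}-c_j\|\le R_j$, the balls $B(c_j;2R_j)$ are nested. In particular, all queries lie in $\Omega$. In stage $j$, every $u\in X\cap B(c_j;R_j)$ satisfies $\hat u\in Z$.

For a cut created in stage $i$ and any $v\in\mathcal T(u)$, convexity and monotonicity give
$$\langle g_t,z_t-\hat u\rangle=f(x_t)-f(u)+\langle F(x_t),x_t-u\rangle-h(z_t)\ge\langle v,x_t-u\rangle-\delta_i .\tag{4.1}$$
Thus, in stage $j$, every $x^*\in X^*$ satisfies
$$s_t(\hat x^*)\ge-\delta_j\ \text{ for current cuts},\qquad s_t(\hat x^*)\ge e_i-\delta_i\ \text{ for cuts of stage }i<j.\tag{4.2}$$

**Lemma 4.1.** *Every center satisfies $\operatorname{dist}(c_j,X^*)\le R_j/2$. If $A=0$, then also $f(c_{j+1})-f^*\le9\delta_j$.*

*Proof.* The distance bound holds for $j=0$. Suppose $x^*\in X^*$ is within $R_j/2$ of $c_j$ and stage $j$ ends. Let $K=B(c_j;R_j)$, with normal cone $\mathcal N_K$. By the sum theorem and Minty's theorem, there are $u\in K$, $v\in\mathcal T(u)$ and $v'\in\mathcal N_K(u)$ with
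$$v+v'=\tfrac\mu{16}(c_{j+1}-u).$$
We have $B(x^*;R_j/2)\subseteq K$ and $\langle v,u-x^*\rangle\ge0$. Hence
$$\tfrac12R_j\|v'\|\le\langle v',u-x^*\rangle\le\tfrac32R_j\|v+v'\|.$$
It follows that $\|v\|\le\frac\mu4\|c_{j+1}-u\|\le\mu R_j/2$.

A cut of stage $i<j$ has $\|x_t-u\|\le3R_i$. By (4.1), its slack at $\hat u$ is at least $e_i-\delta_i-\frac34\mu R_i^2\ge0$. So (2.3) applies to $\hat u$, and (4.1) gives
$$9\delta_j\ge\langle v,c_{j+1}-u\rangle\ge\tfrac\mu{16}\|c_{j+1}-u\|^2 .$$
The last step uses $c_{j+1}\in K$. Thus $\|c_{j+1}-u\|\le\frac3{16}R_j$. The error bound at $u$ now yields
$$\operatorname{dist}(c_{j+1},X^*)\le\|c_{j+1}-u\|+\|v\|/\mu\le\tfrac{15}{64}R_j\le R_{j+1}/2 .$$
For $A=0$, apply (2.3) at $\hat x^*$, and use the equality in (4.1) and the convexity of $f$. ∎

From now on, $x^*$ denotes the solution nearest to the center of the stage under discussion. Whenever the stopping test fails, there is a *witness* $w\in Z$ with
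$$s_t(w)\ge8\delta_j\ \text{ for current cuts},\qquad s_t(w)\ge0\ \text{ for old cuts}.\tag{4.3}$$
This follows from the minimax theorem. If there is no current cut, take $w=\hat x^*$.

**Lemma 4.2.** *Within stage $j$, the following hold.*

*a) Every projection $(z,S)$ exists and has $S\preceq I$.*

*b) If $(z,S)$ and a later $(z',S')$ have values $\Psi$ and $\Psi'$, then $\|z'-z\|^2\le\sigma_j^2(\Psi'-\Psi)$.*

*c) The value rises by at least $1/9$ from the first projection of a block to the first projection of the next.*

*Proof.* a) All slacks are positive at $(w+\hat x^*)/2$, so an admissible pair exists. The sublevel sets of $\Phi$ are compact. Lowering an eigenvalue of $S$ that exceeds 1 to 1 preserves admissibility and decreases $\phi$.

b) The admissible set only shrinks. In the variables $(z,S^{1/2})$, it is convex, and so is $\Phi-\|z\|^2/\sigma_j^2$. The claim follows from optimality of $(z,S)$.

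c) The point $z_t$ returned by a block is a convex combination of the centers of its projections. Combine their matrices $S^{1/2}$ with the same weights. The resulting pair is admissible for the first projection of the block. Its $\Phi$ is at most the value $\Psi'$ of the next projection $(z',S')$.

The pair $(z',S')$ is also admissible for that first projection, and it satisfies $\sigma_j\|g_t\|_{S'}\le\langle g_t,z_t-z'\rangle$ with $g_t\ne0$. By Lemma A.1, the first value of the block is at most $\Psi'-\log(9/8)<\Psi'-1/9$. ∎

Fix any finite initial part of the run that ends with a projection. Let $\Psi_j^-$ and $\Psi_j^+$ be the first and last values of stage $j$ in this part. Define the *rises* $\Delta_j=\Psi_j^+-\Psi_j^-$ and $\Delta=\sum_j\Delta_j$.

**Lemma 4.3.** *This part of the run contains at most $T=J+9\Delta$ nonempty blocks. The number of its projections is at most*
$$(m+1)\Big(T+\sqrt{2L_fT\Delta/(\theta\mu N)}\Big).$$

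*Proof.* The first claim follows from Lemma 4.2 c).

In a completed round $i$, two of the $m+1$ candidates have their $x$-parts in a common region of $f$. Call them $y$ and $y'$, formed from projections $z$ and a later $z'$. Let $l\le h$ be the affine function obtained from $h$ by linearizing $f$ at the $x$-part of $y$. The definition of $Z$ gives $l(z')\le0$. By (2.1) and Lemma 4.2 b),
$$h(\bar y_i)\le l(y')+\tfrac{L_f}2\alpha^2\|z'-z\|^2\le(1-\alpha)h(\bar y_{i-1})+\tfrac{L_f}2\alpha^2\sigma_j^2r_i,$$
where $r_i$ is the rise of the value during round $i$.

Multiplying by $i(i+1)$ and summing gives $i(i+1)h(\bar y_i)\le2L_f\sigma_j^2r$, where $r$ is the rise during the block. If the block continues, then $h(\bar y_i)>\delta_j$, so $i\le\sqrt{2L_fr/(\theta\mu N)}$. Add one final round per block, sum over blocks, and apply the Cauchy–Schwarz inequality. ∎

### 4.2 The Cuts of One Stage

Set $a_N=\log(1+N^2/\theta^2)$ and $p=16a_N$. We need
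$$N\ge ka_N,\qquad N\ge32\kappa,\qquad\theta N\ge2(160\,p\,\omega_N)^2\kappa.\tag{4.4}$$
For an absolute constant $C'$, these follow from $N\ge(k+\kappa)2^{C'\sqrt{\log_2N}}$. That inequality holds when $\sqrt{\log_2N}\ge\sqrt{\log_2(k+\kappa)}+C'$. Hence (4.4) holds for all $N\ge N_*$ if we take $C=2C'+C'^2$.

**Lemma 4.4.** *Consider the current cuts present at the last projection of stage $j$, and suppose there is at least one. There are $\bar z\in\operatorname{conv}\{z_t\}$ and a subspace $V_j$ with $\dim V_j\le2k+4+4\Delta_j/p$ such that each of these cuts satisfies*
$$8\sigma_j\operatorname{dist}(g_t,V_j)\le s_t(\bar z)+\delta_j .$$

*Proof.* Group the projections of the stage according to $\lfloor(\Psi-\Psi_j^-)/p\rfloor$, where $\Psi$ is their value. The cuts whose blocks lie within one group form a *cell*. Each remaining cut is a cell by itself. There are at most $n_c=2+2\Delta_j/p$ cells. By Lemma 4.2, each cell has at most $10p$ cuts, and its query points lie in a ball of radius $r=\sigma_j\sqrt p$.

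Fix a probability vector $\lambda$ on the cuts, and view it as a distribution on the graph points $(x_t,F(x_t))$. With $z_\lambda=\sum_t\lambda_tz_t$, we have
$$\sum_t\lambda_ts_t(z_\lambda)=\operatorname{cov}(\lambda).\tag{4.5}$$

Order each cell by decreasing weight. Pair each cut $t$ with its predecessor, or with itself if it is first, and give that pair weight $\lambda_t$. The distribution $\nu$ of Theorem 3.1 then satisfies $\nu\le2\lambda$. By monotonicity, $\operatorname{cov}(\nu)\le4\operatorname{cov}(\lambda)$.

All $x_t$ lie in a ball of radius $R_j\le\sqrt N\,r$, so Theorem 3.1 provides a subspace $V$. Let $V_\lambda$ be spanned by $V\times\{0\}$ and the first normal of each cell. Each normal equals the first normal of its cell plus successive differences, whose pair weights are at least its own weight. Hence
$$\begin{aligned}16\sigma_j\sum_t\lambda_t\operatorname{dist}(g_t,V_\lambda)&\le160\,p\,\omega_N\Big(L\sigma_j^2\sqrt p+2\sqrt{L\sigma_j^2\operatorname{cov}(\lambda)}\Big)\\&\le\operatorname{cov}(\lambda)+2(160\,p\,\omega_N)^2L\sigma_j^2\ \le\ \operatorname{cov}(\lambda)+\delta_j .\end{aligned}\tag{4.6}$$
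The last step uses (4.4).

Now consider
$$\sum_t\lambda_t\big(s_t(z)+\delta_j-16\sigma_j\|\Pi g_t\|\big)$$
for $z\in\operatorname{conv}\{z_t\}$ and $0\preceq\Pi\preceq I$ with $\operatorname{tr}(I-\Pi)\le k+n_c$. This function is linear in $\lambda$ and concave in $(z,\Pi)$. By (4.5) and (4.6), it is nonnegative when $z=z_\lambda$ and $\Pi$ projects onto $V_\lambda^\perp$. The minimax theorem gives one pair $(\bar z,\Pi)$ for which every bracket is nonnegative.

Let $V_j$ be spanned by the eigenvectors of $\Pi$ with eigenvalue below $1/2$. Then $\dim V_j\le2(k+n_c)$ and $\operatorname{dist}(g,V_j)\le2\|\Pi g\|$ for every $g$. ∎

### 4.3 Summing over the Stages

**Proposition 4.1.** *Under (4.4), $\Delta\le48NJ+4N\Lambda$, where $\Lambda=\log(1+M^2/(\mu R_0)^2)$.*

*Proof.* Write $D(W)=\log\det(I+W)$. We bound each $\Psi_j^+$ by constructing an admissible pair.

**Step 1: A metric for the old cuts.** Let
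$$\mathcal G_j=\{(F(x),M):x\in X\cap B(c_j;2R_j)\},\qquad\eta_j=e_j/(4\sigma_j).$$
The sets $\mathcal G_j$ are nested, $\eta_{j-1}=2\eta_j$, and $\eta_j\ge8LR_j$ by (4.4). Choose one point from each region that meets $B(c_j;2R_j)$. The corresponding vectors $(F_i(x),M)$ span a subspace of dimension at most $k$, and all of $\mathcal G_j$ lies within $4LR_j\le\eta_j/2$ of it.

Starting from $W_{-1}=0$, we construct $W_j\succeq W_{j-1}/4$ with $\|g\|_{(I+W_j)^{-1}}\le\eta_j$ on $\mathcal G_j$. Let $H=I+W_{j-1}/4$. On $\mathcal G_j$, the norm $\|g\|_{H^{-1}}$ is at most $\sqrt2M$ for $j=0$ and at most $2\eta_{j-1}=4\eta_j$ for $j\ge1$. Lemma A.2 with $b=\eta_j/2$ gives $I+W_j$, and
$$\sum_j\big[D(W_j)-D(W_{j-1}/4)\big]\le k\Lambda+5kJ.\tag{4.7}$$
Since $I+W_j\succeq4^{i-j}(I+W_i)$, every cut of stage $i\le j$ satisfies
$$\sigma_j\|g_t\|_{(I+W_j)^{-1}}\le e_i/4.\tag{4.8}$$

**Step 2: Including the current cuts.** Consider the last projection of stage $j$. Take $\bar z$ and $V_j$ from Lemma 4.4. If there is no current cut, take $\bar z=\hat x^*$ and $V_j=\{0\}$. Define
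$$b_t=\begin{cases}2\sigma_j\operatorname{dist}(g_t,V_j)+\delta_j/2&\text{for current cuts,}\\e_i/4&\text{for cuts of stage }i<j.\end{cases}$$
For a current cut, the vector $\sigma_jg_t/b_t$ lies within $1/2$ of $V_j$. By (4.8), its $(I+W_j)^{-1}$-norm is at most $N/(2\theta)$. Lemma A.2 therefore gives $W'\succeq W_j$ with
$$D(W')\le D(W_j)+a_N\dim V_j,\qquad\sigma_j\|g_t\|_{(I+W')^{-1}}\le b_t\ \text{ for all cuts}.\tag{4.9}$$

**Step 3: A center with large slack.** If stage $j+1$ occurs in the chosen part of the run, let $(z^+,S^+)$ be its first projection. Otherwise put $z^+=\hat x^*$ and $S^+=0$. In both cases $|z^+-\hat c_j|\le\frac32R_j$. Measured with the slacks of stage $j$,
$$s_t(z^+)\ge\tfrac12\sigma_j\|g_t\|_{S^+}-\begin{cases}e_j&\text{for current cuts,}\\0&\text{for old cuts.}\end{cases}$$

Let $u$ be the $x$-part of $\bar z$. Since $h(\bar z)\le\delta_j$, every cut has $s_t(\hat u)\ge s_t(\bar z)-\delta_j$. Moreover, the old slacks at $\bar z$ are nonnegative. Set $\gamma=\theta/(4N)$ and
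$$y=2\gamma z^++\tfrac14w+\tfrac14\hat u+(\tfrac12-2\gamma)\hat x^*,$$
where $w$ is the witness (4.3). All four points have their $x$-parts in $X$ and satisfy the linearization constraints. Also $|y-\hat c_j|\le(3\gamma+\frac34)R_j\le R_j$. Hence $y\in Z$ and $\|y-\hat c_j\|^2/\sigma_j^2\le2N$.

For a current cut, the four points contribute at least
$$\gamma\sigma_j\|g_t\|_{S^+}-\tfrac12\delta_j,\qquad2\delta_j,\qquad2\sigma_j\operatorname{dist}(g_t,V_j)-\tfrac12\delta_j,\qquad-\tfrac12\delta_j$$
to $s_t(y)$, respectively. For an old cut, they contribute at least
$$\gamma\sigma_j\|g_t\|_{S^+},\qquad0,\qquad-\tfrac14\delta_j,\qquad(\tfrac12-2\gamma)(e_i-\delta_i).$$
In both cases,
$$s_t(y)\ge\gamma\sigma_j\|g_t\|_{S^+}+b_t.\tag{4.10}$$

**Step 4: The admissible pair.** For the last stage, $(y,(I+W')^{-1})$ is admissible by (4.9) and (4.10). Thus
$$\Psi_j^+\le2N+a_N\dim V_j+D(W_j).\tag{4.11}$$

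For an earlier stage, let
$$P=\gamma I+(1-\gamma)(I+W')^{-1}=(I+\gamma W')(I+W')^{-1}\preceq I.$$
Since $S^+\preceq I$, we have $\|Pg\|_{S^+}\le\gamma\|g\|_{S^+}+\|g\|_{(I+W')^{-1}}$. Hence $(y,PS^+P)$ is admissible. Its matrix satisfies
$$\phi(PS^+P)\le\phi(S^+)-2\log\det P\le\Psi_{j+1}^-+2\big[D(W')-D(\gamma W_j)\big].$$

The function $t\mapsto D(4^tW_j)$ is convex, and $1\le\log_4(1/\gamma)\le a_N$. So $D(W_j)-D(\gamma W_j)\le a_N[D(W_j)-D(W_j/4)]$. With (4.9), we obtain
$$\Psi_j^+-\Psi_{j+1}^-\le2N+2a_N\dim V_j+2a_N\big[D(W_j)-D(W_j/4)\big].\tag{4.12}$$

Add (4.11) and all instances of (4.12). Using $\Psi_0^-\ge0$, (4.7), Lemma 4.4 and $p=16a_N$ gives
$$\Delta\le2NJ+2a_N(2k+4)J+\tfrac12\Delta+2a_N(k\Lambda+5kJ).$$
The claim follows from $ka_N\le N$. ∎

**Proof of Theorem 2.1.** Since $J+\Lambda=O(\mathcal L)$, Proposition 4.1 gives $\Delta=O(N\mathcal L)$ for every finite initial part of the run. Each block causes at most one call to $F$. Each projection and each stage center causes one call to $f$. Lemma 4.3 therefore shows that the run is finite and gives b) and c). Lemma 4.1 gives a), because $R_J\le\epsilon$ and $9\delta_{J-1}=36\theta\mu R_J^2$. ∎

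**Corollary 4.1 (Sums).** *Theorem 2.1 also holds for $A=\sum_aA_a$, where each of the finitely many $A_a$ is monotone and $(k_a,L_a)$-piecewise Lipschitz with $L_a>0$. One may take $k=\sum_ak_a$ and $L=\max\{\mu,\sum_aL_a\}$. Only an oracle for the sum is needed.*

*Proof.* The sum is maximal monotone. Beyond this, the regions are used only in Step 1 above and in Theorem 3.1. Decompose each oracle answer into elements of the $A_a$, treat each summand separately, and add the subspaces. In Step 1, split the last coordinate $M$ equally among the summands. In Theorem 3.1, the covariances of the summands are nonnegative and add up to $\operatorname{cov}(\nu)$. Hence $\sum_a\sqrt{L_a\operatorname{cov}_a}\le\sqrt{L\operatorname{cov}(\nu)}$. ∎

Such a sum may have $\prod_ak_a$ regions, while the bound depends only on $\sum_ak_a$.

## 5 Lower Bounds

Both terms of the bound are necessary. The arguments are classical resisting-oracle and counting arguments in the style of [14], included for completeness.

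**Proposition 5.1.** *Let $f=0$ on $X$, $x^0=0$, $R_0=2R$ and $\epsilon\le R/4$. Suppose a deterministic method finds a point within $\epsilon$ of $X^*$ using at most $T$ calls to $F$. Suppose it does so in every dimension, on all instances of Section 2.1 with parameters $k,L,\mu$ and $M=5(k+\kappa)\mu R$.*

*a) If $\kappa\ge4$, then $T\ge\frac\kappa4\log\frac R{2\epsilon}$.*

*b) If $k\ge2$, then $T\ge\frac{\lfloor k/2\rfloor}{\log k}\log\frac R\epsilon$.*

*Proof.* a) Let $X=\mathbb R^n$ and $\beta=1-2/\kappa$. For orthonormal vectors $v_0,\dots,v_d$, set
$$F(x)=\frac L2\Big(x-\beta\sum_{i<d}\langle v_i,x\rangle v_{i+1}-bv_0\Big).$$
This map is $L$-Lipschitz and $\mu$-strongly monotone. Its zero is $x^*=b\sum_i\beta^iv_i$, and we choose $b$ so that $\|x^*\|=R$.

Let $x_0,\dots,x_{T-1}$ be the queries and $x_T$ the output. For large $n$, choose each $v_i$ adaptively, orthogonal to all $x_t$ with $t\le i$. This is consistent, because the answer at $x_t$ then involves only $v_0,\dots,v_t$. The output is orthogonal to every $v_i$ with $i\ge T$. For large $d$,
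$$\|x_T-x^*\|\ge\tfrac12\beta^TR\ge\tfrac12e^{-4T/\kappa}R .$$

b) Let $n=\lfloor k/2\rfloor$, $X=B(0;R)$ and $x^*\in X$. Let $A$ be the subdifferential of $2\mu R\sqrt n\,\|x-x^*\|_\infty$. It has $2n$ constant pieces. For $x\ne x^*$, every $v\in\mathcal T(x)$ has norm at least $2\mu R$, so the error bound holds.

Let the oracle return one of the $2n$ constant values. The method then has at most $k^T$ possible outputs. Their $\epsilon$-balls must cover $X$, so $k^T\ge(R/\epsilon)^n$. ∎

On this class, $\mathcal L=O(\log(k+\kappa)+\log(R/\epsilon))$. Its deterministic oracle complexity is therefore $(k+\kappa)^{1\pm o(1)}\log(R/\epsilon)$. Whether the subpolynomial factor can be removed remains open.

## References

1. Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465.
2. Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680.
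3. Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization II: Function-constrained optimization. arXiv:2609.03251.
4. Z. Lin and Z. Zhang. Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480.
5. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 2004.
6. S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh. The method of inscribed ellipsoids. *Dokl. Akad. Nauk SSSR* 298, 1988.
7. A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.
8. L. G. Khachiyan. An inequality for the volume of inscribed ellipsoids. *Discrete Comput. Geom.* 5, 1990.
9. A. Rodomanov and Yu. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. arXiv:2106.13340.
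10. E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448.
11. R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter. $\varepsilon$-Enlargements of maximal monotone operators: Theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999.
12. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.
13. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
14. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## Appendix

**Lemma A.1.** *Let $(z,S)$ and $(z',S')$ be admissible for one instance of (2.2), with scale $\sigma$. Suppose $\sigma\|g\|_{S'}\le\langle g,z-z'\rangle$ for some $g\ne0$. Then the minimum of that instance is at most*
$$\tfrac12\big[\Phi(z,S)+\Phi(z',S')\big]-\log(9/8).$$

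*Proof.* Write $S=PP^\top$ and $S'=PE^2P^\top$, where $E$ is diagonal with entries $d_i>0$. Let $\bar z=(z+z')/2$.

*Case 1: some $d_i\le1/2$.* Put $S_1=P\big(\frac{I+E}2\big)^2P^\top$. The pair $(\bar z,S_1)$ is admissible by the triangle inequality, and $S_1\preceq(S+S')/2$. Moreover, $\log\det S_1$ exceeds the average of $\log\det S$ and $\log\det S'$ by
$$\sum_i\log\frac{(1+d_i)^2}{4d_i}\ge\log\frac98 .$$

*Case 2: all $d_i>1/2$.* Put $G=PEP^\top$ and $v=(z-z')/(2\sigma)$. For each cut, the Cauchy–Schwarz inequality gives
$$\frac{s_t(\bar z)^2}{\sigma^2}=\frac{s_t(z)s_t(z')}{\sigma^2}+\langle g_t,v\rangle^2\ge\|g_t\|_S\|g_t\|_{S'}+\langle g_t,v\rangle^2\ge\|g_t\|^2_{G+vv^\top}.$$
So $(\bar z,G+vv^\top)$ is admissible.

By the parallelogram law, the added trace $\|v\|^2$ equals the saving in the distance term at the midpoint. Also $G\preceq(S+S')/2$, and $\log\det G$ is the average of the two log-determinants. The gain in $\Phi$ is therefore at least $\log(1+\|v\|_{G^{-1}}^2)$. Finally, $G\preceq2S'$ gives
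$$\|v\|_{G^{-1}}^2\ge\langle g,v\rangle^2/\|g\|_G^2\ge1/8.\qquad∎$$

**Lemma A.2.** *Let $H\succeq I$, let $V$ be a subspace, and let $a,b>0$. There is $H'\succeq H$ with*
$$\log\det H'=\log\det H+\dim V\cdot\log(1+a^2/b^2)$$
*such that $\|g\|_{H^{-1}}\le a$ and $\operatorname{dist}(g,V)\le b$ imply $\|g\|_{H'^{-1}}\le2b$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $H^{-1/2}V$, and set $H'=H^{1/2}(I+a^2b^{-2}\Pi)H^{1/2}$. The vector $H^{-1/2}g$ has norm at most $a$. Since $H^{-1/2}$ is nonexpansive, this vector lies within $b$ of the range of $\Pi$. Hence
$$\|g\|_{H'^{-1}}^2\le\frac{a^2}{1+a^2/b^2}+b^2\le2b^2.\qquad∎$$

**Lemma A.3.** *Let $\xi$ be a standard Gaussian vector in a subspace, and let $\zeta$ be independent of $\xi$. Suppose a random vector $U$ lies in a set of at most $K$ vectors determined by $\zeta$. Then*
$$|\mathbb E\langle U,\xi\rangle|\le2\sqrt{\log(2K)}\,(\mathbb E\|U\|^2)^{1/2}.$$

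*Proof.* Let $G$ be the maximum of $|\langle v,\xi\rangle|/\|v\|$ over the nonzero vectors $v$ of the set, with $G=0$ if there are none. Given $\zeta$, each $\langle v,\xi\rangle/\|v\|$ is a centered Gaussian with variance at most 1. Thus $\mathbb E\,e^{G^2/4}\le\sqrt2K$, and Jensen's inequality gives $\mathbb EG^2\le4\log(2K)$. Since $|\langle U,\xi\rangle|\le\|U\|G$, the Cauchy–Schwarz inequality completes the proof. ∎
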